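# Polynomial-time computation of the detectability limit of equal-degree stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information-theoretic detectability limit of the stochastic block model (SBM) is known explicitly only in special cases. We treat every SBM with independent labels in which all blocks have the same expected degree, whether sparse or dense, with no symmetry or convexity assumption. Let $\kappa$ be the inverse of the smallest block proportion, so that $\kappa=q$ for $q$ equal blocks. We give a randomized algorithm that locates the limit within a factor $1+\varepsilon$, in time polynomial in $\kappa$, $1/\varepsilon$ and the length of the input. We prove that this limit governs finite networks, to the same precision, once the number of nodes exceeds a fixed polynomial in $\kappa/\varepsilon$. In a case study, we show that the critical degree of a sparse model lies between the reconstruction threshold of its tree and twice that threshold, and that the factor two is optimal. The algorithm computes the limit; it does not recover the partition. Two appendices contain the technical proofs.

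## I. INTRODUCTION

The stochastic block model [1] explains a network through a hidden partition of its nodes. When the blocks differ too little, no algorithm can find a partition correlated with the hidden one, whatever its running time [2]. Anyone who fits the model therefore needs to know on which side of this *detectability limit* the parameters lie.

Young, Desrosiers, Hébert-Dufresne, Laurence and Dubé [3] studied this question for finite networks. They compared the SBM with a random graph of the same density, through the log-likelihood ratio $\mathcal L$ of an observer who knows the partition. This gave a necessary condition for detectability. They asked whether the condition can be made sufficient and, above all, whether the threshold of a general SBM can be determined.

The second question is partly computational. Where variational formulas for the limit exist, they are nonconvex problems over $q\times q$ matrices, or over probability measures on a simplex of dimension $q-1$. A direct search takes time at least exponential in $q$. These formulas also hold for fixed $q$ and $n\to\infty$, so they do not say how large a network must be before they apply.

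We answer both questions at the level of the ensemble, for models with independent labels and equal expected degrees. The necessary and sufficient criterion is the likelihood ratio with the partition summed out. We show that its average per node converges at a polynomial rate. Its limit, and the point where that limit becomes positive, can be approximated in randomized polynomial time. Here "polynomial" includes the dependence on the inverse of the smallest block proportion.

The method has two main ingredients. First, we replace the SBM by a chain of coupled copies. The chain carries almost the same information per node, but its belief propagation recursion forgets its initial condition. Second, we simulate this recursion with random samples and measure the errors in the *less noisy* order of information theory. In this order, polynomially many samples suffice and the errors do not accumulate.

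Section II defines the model and reviews earlier work, and Sec. III states the results. Sections IV and V introduce the order and the chain. Section VI gives the algorithm, and Sec. VII uses it to locate the limit. Section VIII is a case study on trees, and Sec. IX concludes. Appendix A proves the finite-size cavity equations, and Appendix B compares different edge models.

## II. STOCHASTIC BLOCK MODEL

### A. Definition of the model

The labels $\sigma_1,\dots,\sigma_n\in\{1,\dots,q\}$ are independent with law $\pi$. We set $\kappa=1/\min_r\pi_r\ge q\ge2$. Given the labels, each pair of nodes is an edge of $G$ independently, with probability $\rho C_{\sigma_i\sigma_j}$. The matrix $C$ is symmetric and nonnegative, and we assume throughout that

$$\sum_s C_{rs}\pi_s=1\quad\text{for all } r. \tag{1}$$

This is the usual equal-degree condition, without which the degrees already carry information on the labels. It implies $C_{rs}\le\kappa$. We take $\rho\le1/2$, passing to the complement of the graph if needed.

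Let $\Delta$ be the simplex of probability vectors, with vertices $e_r$, and put $u_r=e_r-\pi$. On $\mathbb R^q$ define

$$\langle x,y\rangle=\sum_r\frac{x_ry_r}{\pi_r},\qquad (Tx)_r=\pi_r\sum_sC_{rs}x_s .$$

All norms and traces refer to this inner product. For $p,m\in\Delta$ we have $0\le\langle p,m\rangle\le\kappa$ and $\langle\pi,m\rangle=1$. The operator $T$ is a self-adjoint contraction that maps $\Delta$ into itself, and

$$C_{rs}=\langle e_r,Te_s\rangle=1+\langle u_r,Tu_s\rangle .$$

The *contrast* $\theta$ is the norm of $T$ on $V_0=\{x:\sum_r x_r=0\}$. We assume $\theta>0$ and define

$$d=\frac{n\rho}{1-\rho},\qquad \lambda=d\theta^2 .$$

In a sparse network, $d$ is asymptotically the average degree. The Kesten–Stigum bound is $\lambda=1$.

### B. Detectability

We measure the best possible inference by the *accuracy*

$$A_n=\max_\tau\ \mathbb E\Big\|\frac1n\sum_iu_{\sigma_i}\otimes u_{\tau_i}\Big\|^2 ,$$

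where $\tau$ ranges over all estimators of $\sigma$ from $G$, possibly randomized. When both partitions have proportions $\pi$, the squared norm is the $\chi^2$ divergence of their confusion matrix from independence. A blind guess scores at most $\kappa^2/n$.

Let $\mathbb P$ be the law of $G$, and let $\mathbb Q$ be the Erdős–Rényi law of density $\rho$. The *evidence* per node is

$$F_n=\frac1n\,\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac1n\Big[\tbinom n2\,\mathbb E\mathcal L-I(\sigma;G)\Big]. \tag{2}$$

Here $\mathbb E\mathcal L=\sum_{r,s}\pi_r\pi_s\,\mathrm{kl}(\rho C_{rs}\|\rho)$, with $\mathrm{kl}$ the Bernoulli divergence, is the average detectability of Ref. [3]. Since this term is explicit, computing $F_n$ amounts to computing the mutual information.

### C. Earlier work

The limit equals the Kesten–Stigum bound for two symmetric blocks [4]. The same holds for three and four symmetric blocks at large degree [5], and a recent preprint treats three blocks at all degrees [6]. Moment methods give bounds for more blocks [7].

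For sparse models satisfying a convexity condition, Ref. [8] gives a variational formula over measures on $\Delta$. Reference [9] describes the difficulties that arise without convexity. For diverging degrees the problem becomes Gaussian [10] and has a matrix variational formula [11]. The asymptotic link between evidence and detectability is studied in Refs. [8,12]. To our knowledge, none of these works gives an algorithm, or a finite-size bound, that is polynomial in the number of blocks.

Our proof draws on several existing ideas. Coupled chains come from coding theory [13] and have been used as a proof device in other models [14]. The less noisy order and its description by convexity are from Ref. [15], and Ref. [16] uses this order to quantize binary belief propagation. Simulation by samples is the population dynamics method [17]. The new elements are the quantitative arguments that make these tools work for every $C$, at polynomial cost.

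## III. DETECTABILITY OF FINITE NETWORKS

In the following statements, $(\pi,C)$ is any model of Sec. II A, and $a,b>0$ are absolute constants. Inputs are rational, and algorithms succeed with probability at least $2/3$.

**Theorem 1 (evidence).** There is a convex nondecreasing function $F$, depending only on $(\pi,C)$, such that for all $n$ and all admissible $\rho\le1/2$,

$$|F_n-F(\lambda)|\le[\kappa(1+\lambda)]^b\,n^{-a}.$$

A randomized algorithm computes $F(\lambda)$ within $\pm\varepsilon$, in time polynomial in $\kappa$, $\lambda$, $1/\varepsilon$ and the input length.

**Theorem 2 (detectability limit).** The number $\lambda_c=\max\{\lambda:F(\lambda)=0\}$ lies in $[1/(320\kappa^2),\,1]$. Let $0<\varepsilon\le1/2$.

1. A randomized algorithm computes $\lambda_c$ within a factor $1+\varepsilon$, in time polynomial in $\kappa$, $1/\varepsilon$ and the input length.
2. If $n\ge(\kappa/\varepsilon)^b$ and $\lambda\ge(1+\varepsilon)\lambda_c$, then $A_n\ge(\varepsilon/\kappa)^b$.
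3. If $n\ge(\kappa/\varepsilon)^b$ and $\lambda\le(1-\varepsilon)\lambda_c$, then $A_n\le(\kappa/\varepsilon)^b\,n^{-a}$.

These bounds are uniform, so $q$, $\pi$, $C$ and $\rho$ may all depend on $n$. We make no attempt to optimize the exponents.

## IV. COMPARING OBSERVATIONS OF A NODE

### A. Poisson observations

Let $\Lambda(x)=x\log x-x+1$. On $[0,\kappa]$,

$$\frac{(x-1)^2}{2\kappa}\le\Lambda(x)\le(x-1)^2,\qquad|\Lambda(x)-\Lambda(y)|\le\kappa|x-y|^{1/2}. \tag{3}$$

Let $X$ take finitely many values, and let $W$ be side information. Given $(X,W)$, let $N=(N_e)$ be independent Poisson counts with means $\ell_e(X)$. When the means vary,

$$\mathrm dI(X;N|W)=\sum_e\mathbb E\Big[\mathrm d\ell_e(X)\log\frac{\ell_e(X)}{\mathbb E[\ell_e(X)|N,W]}\Big]. \tag{4}$$

This is the standard Poisson derivative formula [18]. Differentiating in a Poisson mean adds one count, and that count changes the log-likelihood ratio by the logarithm shown. If $\ell_e=\alpha_ef_e(X)$ and only the $\alpha_e$ vary, Eq. (4) becomes

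$$\mathrm dI(X;N|W)=\sum_e\mathrm d\alpha_e\ \mathbb E\big[\Lambda(f_e(X))-\Lambda(\mathbb E[f_e(X)|N,W])\big]. \tag{5}$$

The same formula holds for Poisson processes of finite intensity.

### B. The less noisy order

For a finite measure $\mu$ on $\Delta$, define the convex function

$$g_\mu(p)=\int\Lambda(\langle p,m\rangle)\,\mu(\mathrm dm),\qquad p\in\Delta .$$

We write $\mu\preceq\mu'$ if $g_{\mu'}-g_\mu$ is convex.

A *posterior law* is the law of the posterior of a label $X\sim\pi$, given the output $Y$ of some channel. For a posterior law, $g_\mu(p)$ is the divergence between the output laws under the inputs $p$ and $\pi$. Hence, for any Markov chain $U\to X\to Y$ in which $X$ has conditional law $p_U$,

$$I(U;Y)=\mathbb E\,g_\mu(p_U)-g_\mu(\mathbb E\,p_U). \tag{6}$$

For posterior laws, $\mu\preceq\mu'$ therefore says that the second channel gives at least as much information about every $U$. The largest posterior law is $\iota=\sum_r\pi_r\delta_{e_r}$, which describes a revealed label.

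Write $T\mu$ for the image of $\mu$ under $T$, so that $g_{T\mu}(p)=g_\mu(Tp)$. The order is preserved by sums, by positive multiples and by $T$. Each $g_\mu$ vanishes at $\pi$ together with its gradient, so $\mu\preceq\mu'$ implies $g_\mu\le g_{\mu'}$.

We also need the symmetric form

$$\xi(\mu,\mu')=\iint\Lambda(\langle m,Tm'\rangle)\,\mu(\mathrm dm)\,\mu'(\mathrm dm')=\int g_{T\mu}\,\mathrm d\mu' .$$

Since $g_\iota\le\log\kappa$, changing one argument at a time shows that, for probability measures,

$$T\mu\preceq T\mu'+\delta\iota\quad\Longrightarrow\quad\xi(\mu,\mu)\le\xi(\mu',\mu')+2\delta\log\kappa. \tag{7}$$

For a finite measure $\nu$, consider the channel that maps $X$ to a Poisson process on $\Delta$ of intensity $\langle e_X,m\rangle\,\nu(\mathrm dm)$. We denote its posterior law by $\Pi(\nu)$. The case $\nu=h\iota$ reveals the label a Poisson$(h)$ number of times. We call this *pinning at rate $h$*.

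**Lemma 1.** If $\nu\preceq\nu'$, then $\Pi(\nu)\preceq\Pi(\nu')$. For any $\nu$ and $\nu'$, the function $g_{\Pi(\nu')}-g_{\Pi(\nu)}$ is within $2\|g_{\nu'}-g_\nu\|_\infty$ of an affine function.

*Proof.* Put $g=g_{\nu'}-g_\nu$, and let $Y$ be the output for the measure $(1-t)\nu+t\nu'$. Applying Eq. (5) to $I(U;Y)=I(X;Y)-I(X;Y|U)$ gives

$$\frac{\mathrm d}{\mathrm dt}I(U;Y)=\mathbb E\big[g(\mathbb E[e_X|Y,U])-g(\mathbb E[e_X|Y])\big].$$

If $g$ is convex, this is nonnegative by Jensen's inequality. In general, its absolute value is at most $2\|g\|_\infty$. Both claims follow from Eq. (6), the second with $U=X$. ∎

### C. From uniform errors to the order

For probability measures, write $\mu\approx_\delta\mu'$ if $T\mu\preceq T\mu'+\delta\iota$ and $T\mu'\preceq T\mu+\delta\iota$.

**Lemma 2.** Let $\mu,\mu'$ be probability measures such that $g_\mu-g_{\mu'}$ is within $\beta\le1$ of an affine function. Let $0<\gamma\le1$. At every $p\ge\gamma\pi$, the Hessians of $g_\mu$ and $g_{\mu'}$ on $V_0$ differ by at most $17\kappa\sqrt\beta/\gamma^2$ in norm. If all $C_{rs}\ge\gamma$, then $\mu\approx_\delta\mu'$ with $\delta=17\kappa^2\sqrt\beta/\gamma^2$.

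*Proof.* Let $x\in V_0$ be a unit vector, so that $|x_r|\le\sqrt\kappa\,\pi_r$. For $|t|\le\gamma/(2\sqrt\kappa)$ we have $p+tx\ge\gamma\pi/2$. On this segment, the fourth derivatives of both functions lie in $[0,16\kappa^2/\gamma^3]$. A central difference of step $t$ therefore bounds the difference of the second derivatives by

$$\frac{4\beta}{t^2}+\frac{4\kappa^2t^2}{3\gamma^3}.$$

The choice $t=\beta^{1/4}\gamma/(2\sqrt\kappa)$ gives the first claim.

If all $C_{rs}\ge\gamma$, then $Tp\ge\gamma\pi$ on all of $\Delta$. The same bound then holds everywhere for the Hessians of $g_{T\mu}$ and $g_{T\mu'}$. Finally, the second derivative of $g_\iota$ in the direction $x$ is $\sum_rx_r^2/p_r\ge1/\kappa$. ∎

## V. A CHAIN OF BLOCK MODELS

### A. Definition of the chain

We first work with the *Poisson model*, in which a pair $ij$ carries a Poisson number of edges, of mean $dC_{\sigma_i\sigma_j}/n$. In analogy with Eq. (2), put

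$$\widetilde F_n(d)=\frac{d\,c_0}2-\frac{I(\sigma;G)}n,\qquad c_0=\sum_{r,s}\pi_r\pi_s\Lambda(C_{rs})\le\log\kappa .$$

Fix integers $1\le w\le L$ and a number $\eta\in(0,1]$. Let $K_1$ be the uniform law on $\{-w,\dots,w\}$, let $K_0$ be the point mass at $0$, and set $K_t=(1-t)K_0+tK_1$.

The *chain* of strength $d$ has $n$ nodes at each position $z=1,\dots,L+w$, with independent labels of law $\pi$. Its data $Y$ consist of three parts.

- Each pair $ij$ at positions $z,y$ carries a Poisson number of edges, of mean $dK_t(z-y)C_{\sigma_i\sigma_j}/n$.
- Every node is pinned at rate $d\eta$.
- All labels at positions $z>L$ are revealed.

Let $\mu_z$ be the law of $m_i=\mathbb E[e_{\sigma_i}|Y]$ for a node $i$ at position $z$. We use the boundary values $\mu_z=0$ for $z\le0$ and $\mu_z=\iota$ for $z>L$. Define

$$\nu_z=d\Big[\eta\iota+\sum_yK_t(z-y)\,T\mu_y\Big]. \tag{8}$$

At $t=0$, the first $L$ positions are independent copies of the pinned Poisson model.

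Fix $D\ge1$ and consider strengths $d\le3D$. Let $B=\max(\kappa,D,L,1/\eta,1/\gamma)$, where the last entry is present only when a lower bound $C_{rs}\ge\gamma$ is used. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $B^{O(1)}n^{-\Omega(1)}$ with absolute constants. In proving such bounds, we may assume that $n$ exceeds any fixed power of $B$.

**Lemma 3 (cavity equations).** For each $t$, all strengths outside a set of Lebesgue measure at most $qn^{-1/8}$ have the following two properties. We call these strengths *stable*.

(a) For distinct nodes $i,j$ at positions $z,y$,
$$\mathbb E\,\Lambda(\mathbb E[C_{\sigma_i\sigma_j}|Y])=\xi(\mu_z,\mu_y)+\mathrm{negl}.$$

(b) For $1\le z\le L$, the function $g_{\mu_z}-g_{\Pi(\nu_z)}$ is within a negligible distance of an affine function.

The proof is in Appendix A.

### B. Coupling preserves the evidence

Define

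$$\chi_t(d)=\frac1L\sum_{z=1}^L\xi(\mu_z,\mu_z),\qquad\Phi_t(d)=\frac12\int_0^d\chi_t .$$

Thinning the edges and pins lowers the strength. Hence $\chi_t$ is nondecreasing in $d$, with values in $[0,\log\kappa]$.

**Lemma 4.** For $d\le D$,

$$\widetilde F_n(d)=\Phi_0(d)+O(d\eta\log q)+\mathrm{negl}, \tag{9}$$

$$|\Phi_1(d)-\Phi_0(d)|\le(\kappa D)^{O(1)}\big[\eta+(w/L)^{1/4}\big]+\mathrm{negl}. \tag{10}$$

*Proof.* By Eq. (5) and Lemma 3(a), the conditional entropy per node of one pinned copy has derivative

$$-\tfrac12(c_0-\chi_0)+O(\eta\log q)+\mathrm{negl}$$

at stable strengths. Unstable strengths contribute negligibly to the integral. Removing the pins changes the entropy per node by at most $d\eta\log q$. This proves Eq. (9).

For Eq. (10), we first show that a node knows more when it is further to the right. Take a copy of the chain on positions $2,\dots,L+w+1$. In this copy, position $z+1$ has posterior law $\mu_z$. Now add position $1$ and reveal position $L+1$; both operations add data. The result is the original chain, together with one irrelevant position that touches only revealed nodes. Thus $\mu_z$ and $\mu_{z+1}$ admit a martingale coupling.

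The second moments $v_z=\int\|m\|^2\,\mathrm d\mu_z\in[1,q]$ are therefore nondecreasing. Moreover, $\mu_z$ and $\mu_y$ can be coupled with mean square distance $|v_z-v_y|$. For a fixed offset $|y-z|\le w$, these distances sum over $z$ to at most $wq$. By Eq. (3) and Jensen's inequality, for both $K=K_0$ and $K=K_1$,

$$\frac1L\sum_{z,y=1}^{L+w}K(z-y)\big[c_0-\xi(\mu_z,\mu_y)\big]=c_0-\chi_t+O\big(\kappa^{O(1)}(w/L)^{1/4}\big).$$

The error includes the $O(w)$ positions near the two ends.

Let $\mathcal H(t,d)=H(\sigma|Y)/(nL)$, and let $\zeta$ denote any error bounded by the right side of Eq. (10). At stable strengths, Eq. (5) and Lemma 3(a) give

$$\partial_t\mathcal H=\zeta,\qquad\partial_d\mathcal H=-\tfrac12(c_0-\chi_t)+\zeta .$$

At all strengths, $\partial_d\mathcal H=O(\log\kappa)$ and $\partial_t\mathcal H=O(D\log\kappa)$.

Integrate the first relation in $t$ and average the strength over $[d,d+\eta]$. This gives $\mathcal H(1,d)=\mathcal H(0,d)+\zeta$. Integrating the second relation from $\mathcal H(t,0)=H(\pi)$ then gives Eq. (10). ∎

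The proof never uses the sign of an interpolation remainder. This is why no convexity assumption on $C$ is needed.

### C. The chain forgets its initial condition

We now take $t=1$. A *$\delta$-orbit* of strength $d$ is an array of probability measures $\mu_z^k$, for $1\le z\le L$ and $0\le k\le L$, in which the $\mu_z^0$ are posterior laws and

$$\mu_z^{k+1}\approx_\delta\Pi(\nu_z^k).$$

Here $\nu_z^k$ is computed from $\mu^k$ by Eq. (8), with the same boundary values as before.

**Lemma 5.** Let $1/w\le\delta\le1$. Let $\mu$ and $\bar\mu$ be $\delta$-orbits of strengths $d$ and $\bar d\ge(1+3\delta/\eta)\,d$. Whatever their initial conditions,

$$T\mu_z^L\preceq T\bar\mu_z^L+2\delta\iota\quad\text{for all } z .$$

*Proof.* We slide one orbit past the other. The claim, proved by induction on $k$, is

$$T\mu_z^k\preceq T\bar\mu^k_{z+L-k}+2\delta\iota\quad\text{for all } z\in\mathbb Z. \tag{11}$$

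Every entry of an orbit satisfies $T\mu_z^k\preceq T\iota+\delta\iota\preceq2\iota$. So Eq. (11) is automatic when $z\le0$ or $z+L-k>L$. This covers $k=0$.

Assume Eq. (11) for $k$. Put $j=L-k-1$ and let $1\le z\le z+j\le L$. In the sum defining $\nu_z^k$, the term $y=z+w$ is at most $2\iota/(2w+1)\preceq\delta\iota$. We apply Eq. (11) to the other terms. Their shifted indices $y+j+1$ all lie in the window centered at $z+j$. Therefore

$$\nu_z^k\preceq d\Big[(\eta+3\delta)\iota+\sum_yK_1(z+j-y)\,T\bar\mu_y^k\Big]\preceq\bar\nu_{z+j}^k .$$

Lemma 1 and the two relations $\approx_\delta$ give Eq. (11) for $k+1$. ∎

The error stays equal to $2\delta$, because the extra pinning in the stronger orbit absorbs it at every step.

## VI. COMPUTING THE EVIDENCE

### A. Procedure

Given $d\le D$ and $\varepsilon\le1/2$, set

$$\eta=\varepsilon,\qquad\delta=\varepsilon^2/3,\qquad w=\lceil1/\delta\rceil,\qquad L=\lceil w/\varepsilon^4\rceil,\qquad\gamma=\varepsilon^2. \tag{12}$$

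Replace $C$ by the matrix with entries $(1-\gamma)C_{rs}+\gamma$. Let $J=\lceil1/\varepsilon\rceil$. For each strength $d_j=jd/J$, with $1\le j\le J$, do the following.

1. Start from $\hat\mu_z^0=\iota$ for $1\le z\le L$.
2. For $k=0,\dots,L-1$ and each $z$, compute $\hat\nu_z^k$ by Eq. (8) with $t=1$. Let $\hat\mu_z^{k+1}$ be the empirical measure of $N_0$ independent samples from $\Pi(\hat\nu_z^k)$.
3. Set $\hat\chi_j=L^{-1}\sum_z\xi(\hat\mu_z^L,\hat\mu_z^L)$.

The output is $\hat F=\frac{d}{2J}\sum_j\hat\chi_j$. The sample size $N_0$ is a large fixed power of $B$.

To sample from $\Pi(\nu)$, draw $X\sim\pi$, and then draw Poisson points $m^1,m^2,\dots$ with intensity $\langle e_X,m\rangle\,\nu(\mathrm dm)$. Return the probability vector proportional to

$$\pi_r\exp\Big(-\int\frac{m_r}{\pi_r}\,\nu(\mathrm dm)\Big)\prod_l\frac{m^l_r}{\pi_r}.$$

The measure $\nu$ has polynomially many atoms, and the expected number of points is at most $2D$. The total cost is thus polynomial in $\kappa D/\varepsilon$.

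### B. Proof of Theorem 1

*The samples form an orbit.* For fixed $p$, the value $g_{\hat\mu_z^{k+1}}(p)$ is an average of $N_0$ conditionally independent variables in $[0,\kappa^2]$. Their mean is $g_{\Pi(\hat\nu_z^k)}(p)$. By Eq. (3), a net of $B^{O(q)}$ points controls the error on all of $\Delta$, to any fixed inverse polynomial precision.

Hoeffding's inequality, a union bound and Lemma 2 show that all $J$ arrays are $\delta$-orbits, with probability at least $9/10$. Rounding the samples to inverse polynomial precision does not affect this conclusion, and neither does sampling with a small total variation error. Finite-precision arithmetic therefore suffices.

*The true chain is also an orbit.* At a stable strength and for $n\ge B^{O(1)}$, Lemmas 3(b) and 2 show that the constant array $\mu_z^k=\mu_z$ is a $\delta$-orbit. Apply Lemma 5 and Eq. (7) with one stable strength just below $d_j/(1+\varepsilon)$, and with another just above $(1+\varepsilon)d_j$. Setting $\chi_1=0$ at negative arguments and $x=\varepsilon D+\mathrm{negl}$, we obtain

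$$\chi_1(d_j-x)-4\delta\log\kappa\le\hat\chi_j\le\chi_1(d_j+x)+4\delta\log\kappa .$$

Since $\chi_1$ is monotone and bounded, $\hat F=\Phi_1(d)+O(\varepsilon D\log\kappa)+\mathrm{negl}$. We now use Lemma 4, and undo the change of $C$ with Appendix B 2. On the event that the arrays are orbits, and for all $n$ at once,

$$|\hat F-\widetilde F_n(d)|\le(\kappa D)^{O(1)}\varepsilon+(\kappa D/\varepsilon)^{O(1)}n^{-\Omega(1)}. \tag{13}$$

*The limit exists.* The output $\hat F$ does not depend on $n$, and $\varepsilon$ is arbitrary. Hence $\widetilde F_n(d)$ is a Cauchy sequence. We call its limit $F(d\theta^2)$. Taking $\varepsilon$ to be a small negative power of $n$ in Eq. (13) gives

$$|\widetilde F_n(d)-F(d\theta^2)|\le(\kappa D)^{O(1)}n^{-\Omega(1)}. \tag{14}$$

By Eq. (9), $F$ is convex and nondecreasing, and $F(0)=0$. By Appendix B 1, Eq. (14) also holds with $F_n$ in place of $\widetilde F_n(d)$.

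*Small contrast.* The degree $d=\lambda/\theta^2$ can be large when $\theta$ is small. If $\theta<\theta_0\le1/(2\kappa)$, Appendix B 3 lets us raise the contrast to $\theta_0$ at fixed $\lambda$. This changes $F_n$, and hence $F$, by $O(\lambda\kappa^3\theta_0)$. We may therefore always take $D=1+\lambda/\theta_0^2$.

For the finite-size bound, choose $\theta_0=n^{-a'}$ with a small absolute constant $a'$. If this exceeds $1/(2\kappa)$, the bound is trivial, because $0\le F_n\le\lambda\kappa^2$. For the algorithm, choose $\theta_0$ to be a small multiple of $\varepsilon/[\kappa^3(1+\lambda)]$, and run the procedure with precision $\varepsilon/(\kappa D)^{O(1)}$. ∎

## VII. LOCATING THE LIMIT

An additive approximation of $F$ locates $\lambda_c$ only if $F$ leaves zero fast enough. We prove this with a quantitative form of the linearization used for reconstruction on trees [19].

### A. A gap in the information

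For a posterior law $\mu$, define the operator

$$R(\mu)=\int(m-\pi)\otimes(m-\pi)\,\mu(\mathrm dm)$$

on $V_0$. It is the Hessian of $g_\mu$ at $\pi$, and $0\le R(\mu)\le R(\iota)=\mathrm{Id}$. Let $\nu=h\iota+d\,T\mu$, and write

$$R=R(\mu),\qquad R^+=R(\Pi(\nu)),\qquad S=h\,\mathrm{Id}+d\,TRT .$$

By Eq. (3),

$$\frac{\operatorname{tr}(TRTR)}{2\kappa}\le\xi(\mu,\mu)\le\operatorname{tr}(TRTR). \tag{15}$$

We need two bounds on $R^+$. Let $V$ be the sum of $m-\pi$ over the Poisson points. Then $\mathbb E[V|X]=Su_X$ and $\mathbb E\,V\otimes V=S+S^2$. The posterior mean explains at least as much variance as the best linear predictor, so

$$R^+\ge S(\mathrm{Id}+S)^{-1}. \tag{16}$$

For the upper bound, suppose that $\operatorname{tr}S\le1/\kappa$. Let $\ell_r$ be the likelihood ratio of label $r$ with respect to the Poisson process of intensity $\nu$, and put $\bar\ell=\sum_r\pi_r\ell_r$. Under this reference process,

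$$\mathbb E\,\ell_r\ell_s=e^{\langle u_r,Su_s\rangle},\qquad\operatorname{tr}R^+=\mathbb E\sum_r\pi_r\frac{(\ell_r-\bar\ell)^2}{\bar\ell}.$$

The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$\mathbb E\sum_r\pi_r(\ell_r-\bar\ell)^2\le\operatorname{tr}S\,(1+\kappa\operatorname{tr}S),\qquad\mathbb E(\bar\ell-1)^2\le(\operatorname{tr}S)^2 .$$

On the event $\bar\ell<1-\varepsilon/2$, the integrand in $\operatorname{tr}R^+$ is at most $\kappa$. Chebyshev's inequality therefore yields, for $0<\varepsilon\le1$,

$$\operatorname{tr}R^+\le\frac{\operatorname{tr}S\,(1+\kappa\operatorname{tr}S)}{1-\varepsilon/2}+\frac{4\kappa(\operatorname{tr}S)^2}{\varepsilon^2}. \tag{17}$$

**Lemma 6.** Let $\lambda=d\theta^2\le2$ and $|\lambda-1|\ge\varepsilon$. Put $c_1=\varepsilon^3/(20\kappa)$ and $c_2=c_1^2/(8\kappa^3)$. Suppose that $0<h\le c_2$ and $\|R-R^+\|\le h/(3\kappa)$.

- If $\operatorname{tr}S>c_1$, then $d\,\xi(\mu,\mu)\ge c_2$.
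- If $\operatorname{tr}S\le c_1$, then $\lambda<1$ and $\operatorname{tr}R\le25\kappa h/\varepsilon$.

*Proof.* We always have $\operatorname{tr}S\le\kappa h+\lambda\operatorname{tr}R\le3\kappa$.

In the first case, $\|S\|\ge c_1/\kappa$. Equation (16) gives

$$d\operatorname{tr}(TRTR)=\operatorname{tr}(SR)-h\operatorname{tr}R\ge\frac{c_1^2}{2\kappa^2}-2\kappa h\ge\frac{c_1^2}{4\kappa^2},$$

and Eq. (15) gives the claim.

In the second case, suppose that $\lambda\ge1+\varepsilon$. Choose a unit vector $x\in V_0$ with $Tx=\pm\theta x$. By Eq. (16),

$$\langle x,Rx\rangle\ge\frac{h+\lambda\langle x,Rx\rangle}{1+c_1}-\frac h{3\kappa}>\langle x,Rx\rangle,$$

which is impossible. So $\lambda\le1-\varepsilon$, and Eq. (17) gives

$$\operatorname{tr}S\le2\kappa h+(1-\varepsilon/2)\operatorname{tr}S+\frac{5\kappa(\operatorname{tr}S)^2}{\varepsilon^2}\le2\kappa h+(1-\varepsilon/4)\operatorname{tr}S .$$

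Thus $\operatorname{tr}S\le8\kappa h/\varepsilon$. A second use of Eq. (17) gives $\operatorname{tr}R\le3\operatorname{tr}S+h/3$. ∎

We apply Lemma 6 to the pinned Poisson model, that is, to the chain with $t=0$ and $w=L=1$, and with $h=d\eta$. At stable strengths, $\|R-R^+\|$ is negligible by Lemma 3(b) and the first part of Lemma 2, used with $\gamma=1$.

### B. Proof of Theorem 2

*Growth of the evidence.* Fix $(\pi,C)$, and let $n\to\infty$ with $\eta\to0$ slowly. By Eq. (9), the convex functions $\Phi_0(d)$ converge to $F(d\theta^2)$. If $F$ is differentiable at $\lambda=d\theta^2>0$, choose stable strengths $d_n\to d$. Convexity gives

$$d_n\chi_0(d_n)\to2\lambda F'(\lambda). \tag{18}$$

In the second case of Lemma 6, Eq. (15) makes this limit zero. Therefore, whenever $\lambda<2$ and $|\lambda-1|>\varepsilon$, either $\lambda F'(\lambda)\ge c_2/2$, or $\lambda<1$ and $F'(\lambda)=0$. In particular, $\lambda_c\le1$. For $\lambda<1/(320\kappa^2)$ and $\varepsilon=1/2$, the bound $\operatorname{tr}S\le\kappa(h+\lambda)$ forces the second case. This proves the lower bound on $\lambda_c$.

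By convexity, $F'>0$ beyond $\lambda_c$. At least $3/7$ of the interval $[\lambda_c,(1+\varepsilon)\lambda_c]$ lies at distance more than $\varepsilon/8$ from $1$. Integrating the dichotomy above, with $\varepsilon/8$ in place of $\varepsilon$, gives

$$F((1+\varepsilon)\lambda_c)\ge(\varepsilon/\kappa)^{b_0} \tag{19}$$

for an absolute constant $b_0$.

*Part 1.* Take a geometric grid of ratio $1+\varepsilon$ that covers $[1/(320\kappa^2),1]$. Use Theorem 1 to estimate $F$ at each grid point, within one third of the right side of Eq. (19). Medians of repeated runs make all estimates correct with probability at least $2/3$.

Return the largest grid point whose estimate is below one half of that right side. Every point up to $\lambda_c$ passes this test, and no point beyond $(1+\varepsilon)\lambda_c$ does.

*Part 2.* Deleting edges at random lowers $\lambda$ and preserves $C$, so we may assume $\lambda=(1+\varepsilon)\lambda_c$. Put $M_{rs}=(C_{rs}-1)/\theta$. The chain rule over edges, the bound $\mathrm{kl}(\rho(1+\theta y)\|\rho)\le\lambda y^2/n$, and Jensen's inequality give

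$$F_n\le\frac\lambda{2n^2}\sum_{i,j}\mathbb E\big(\mathbb E[M_{\sigma_i\sigma_j}|G]\big)^2 .$$

Let $\tau$ be a sample from the posterior, and put $Z=n^{-1}\sum_iu_{\sigma_i}\otimes u_{\tau_i}$. The right side equals

$$\frac{\lambda}{2\theta^2}\,\mathbb E\langle Z,(T\otimes T)Z\rangle\le\frac\lambda2A_n .$$

Theorem 1 and Eq. (19) complete the proof.

*Part 3.* Let $\theta_0=n^{-a'}$, and consider the Poisson model with contrast $\theta'=\max(\theta,\theta_0)$, as in Appendix B 3. Set $d_*=\lambda_c/\theta'^2$ and $\eta=\sqrt{\theta_0}/d_*$. For a small enough absolute constant $a'$, all negligible terms are at most $\kappa^{O(1)}\theta_0$. Since $F(\lambda_c)=0$, Eqs. (9) and (14) and Appendix B 3 give

$$\Phi_0(d_*)\le\kappa^{O(1)}\sqrt{\theta_0}.$$

Choose a stable $d\in[(1-\varepsilon)d_*,(1-\varepsilon/2)d_*]$ and put $h=d\eta$, which lies in $[\sqrt{\theta_0}/2,\sqrt{\theta_0}]$. Monotonicity gives $d\chi_0(d)\le4\Phi_0(d_*)/\varepsilon$. For $n\ge(\kappa/\varepsilon)^b$, this excludes the first case of Lemma 6, applied with $\varepsilon/2$. Hence

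$$I(\sigma_1;G,\text{pins})\le\operatorname{tr}R\le50\kappa h/\varepsilon .$$

This bound persists at the smaller degree $\lambda/\theta'^2$ and at smaller pinning rates.

We now transfer it to the original model. Let $\mathcal E(x)=H(\sigma|G,\text{pins at rate }x)/n$. In either model, $-\mathcal E'(x)=H(\sigma_1|G,\text{pins})$ is nonincreasing in $x$. In the Poisson model,

$$\mathcal E(h/2)-\mathcal E(h)\ge\frac h2\Big[H(\pi)-\frac{50\kappa h}\varepsilon\Big].$$

By Appendix B, the two functions $\mathcal E$ differ by at most $\kappa^{O(1)}\theta_0$. So the original model, pinned at rate $h/2$, satisfies

$$I(\sigma_1;G,\text{pins})\le(\kappa/\varepsilon)^{O(1)}\sqrt{\theta_0}.$$

With probability at least $1/2$, some node other than node $1$ is pinned. By exchangeability, $I(\sigma_1;G,\sigma_2)$ is at most twice this bound. Finally, expanding the square in $A_n$ and using Pinsker's inequality,

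$$A_n\le\frac{\kappa^2}n+\kappa\,\mathbb E\big|\mathbb E[\langle u_{\sigma_1},u_{\sigma_2}\rangle|G]\big|\le\frac{\kappa^2}n+\kappa^2\sqrt{2I(\sigma_1;G,\sigma_2)}.\qquad∎$$

## VIII. CASE STUDY: SPARSE NETWORKS AND THEIR TREES

Fix $(\pi,C)$, and let $d_c=\lambda_c/\theta^2$ be the critical average degree. Locally, the sparse SBM is a Poisson$(d)$ tree in which a node of label $r$ has children of law $Te_r$. The posterior law of the root, given the tree and its labels at depth $k$, obeys

$$\mu^{(0)}=\iota,\qquad\mu^{(k+1)}=\Pi(d\,T\mu^{(k)}).$$

These laws decrease in $k$. *Reconstruction* holds if $R(\mu^{(k)})$ does not tend to zero. Let $d_{\rm rec}$ be the infimum of the degrees at which it holds.

That nonreconstruction forbids detection is a familiar principle [4,5]. The chain shows that the converse fails by at most a factor of two.

**Theorem 3.** Every model of Sec. II A satisfies $d_{\rm rec}\le d_c\le2d_{\rm rec}$. Neither constant can be improved.

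*Proof.* For the lower bound, take $d>d_c$ such that $F$ is differentiable at $d\theta^2$. Let $\mu$ be a weak limit point of the posterior laws used in Eq. (18). Then $\xi(\mu,\mu)>0$. By Lemma 3(b) and the second part of Lemma 1, $g_\mu-g_{\Pi(dT\mu)}$ is affine. Starting from $\mu\preceq\iota$, Lemma 1 gives $\mu\preceq\mu^{(k)}$ for all $k$. So reconstruction holds at $d$.

For the upper bound, suppose that reconstruction holds at $d$. Put $R_k=R(\mu^{(k)})$ and $S_k=d\,TR_kT$. By Eq. (17), $\operatorname{tr}S_k$ stays bounded away from zero. By Eq. (16), $R_k\ge R_{k+1}\ge S_k(\mathrm{Id}+S_k)^{-1}$. Equation (15) then gives $\xi(\mu^{(k)},\mu^{(k)})\ge c>0$ for all $k$.

Use the parameters of Eq. (12), except that $\gamma$ is lowered until the modified tree at depth $L$ still has $\xi\ge c/2$. Run the exact orbit of strength $2d$ from $\iota$. Every window centered at $z\ge1$ has more than half of its weight on positive positions. By induction and Lemma 1, $\mu_z^k\succeq\mu^{(k)}$ for all $z\ge1$.

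Lemma 5 and Eq. (7) now show that the true chain has $\chi_1(d')\ge c/2-4\delta\log\kappa$ at stable strengths $d'\ge2d(1+\varepsilon)$. Integrate this bound and apply Lemma 4 and Appendix B 2. Letting $n\to\infty$ and then $\varepsilon\to0$ gives

$$F(d'\theta^2)\ge c\,(d'-2d)/4\qquad\text{for } d'>2d .$$

Hence $d_c\le2d$.

For two symmetric blocks, $d_c=d_{\rm rec}$ [4]. For planted $q$-coloring, $d_{\rm rec}\le(1+o(1))\,q\log q$ as $q\to\infty$ [20], whereas $d_c\ge2(q-1)\log(q-1)$ [7]. The ratio therefore tends to two. ∎

## IX. CONCLUSION

For equal-degree models with independent labels, subtracting the mutual information turns the average criterion of Ref. [3] into a necessary and sufficient one. We have shown that the resulting threshold can be approximated to any relative precision in randomized time polynomial in $\kappa/\varepsilon$ and the input length. It describes finite networks of size polynomial in $\kappa/\varepsilon$, at every density. For two symmetric blocks, the condition $\lambda=1$ is the curve $|p_{\rm in}-p_{\rm out}|=2\sqrt{\rho(1-\rho)/n}$ proposed in Ref. [3].

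Several questions remain. Our exponents are far too poor to certify a practical simulation. We do not know whether randomness is needed, or whether the dependence on $\kappa$ can be replaced by a dependence on $q$ and $\log\kappa$. Our criterion concerns the ensemble, and it does not decide whether a particular instance is detectable.

## APPENDIX A: PROOF OF THE CAVITY EQUATIONS

Fix $t$, and write $\operatorname{avg}_i$ for the average over all nodes of the chain. The function $v(d)=\operatorname{avg}_i\mathbb E\|m_i\|^2\in[1,q]$ is nondecreasing. Call $d$ stable if

$$v(d+n^{-1/4})-v(d)\le n^{-1/8}.$$

The left side integrates to at most $qn^{-1/4}$, so the unstable set has measure at most $qn^{-1/8}$. From now on, $d$ is stable. A nonnegative quantity with a negligible average over all nodes also has a negligible average at each position.

### 1. A little extra information changes little

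This step is a form of the pinning lemma [21]. Let $Z$ be any random variable with $I(\sigma;Z|Y)\le n^{2/3}$. We claim that

$$\operatorname{avg}_i\mathbb E\big\|\mathbb E[e_{\sigma_i}|Y,Z]-m_i\big\|^2=\mathrm{negl}. \tag{A1}$$

Let $Y_x$ be $Y$ together with fresh pins at rate $x$. By Eq. (5),

$$\frac{\mathrm d}{\mathrm dx}I(\sigma;Z|Y_x)=-\sum_iI(\sigma_i;Z|Y_x).$$

So some $x\le\eta n^{-1/4}$ has $\operatorname{avg}_iI(\sigma_i;Z|Y_x)\le n^{-1/12}/\eta$. The data $Y_x$ can be obtained by thinning the chain of strength $d+n^{-1/4}$. Pinsker's inequality and the orthogonality of martingale increments give

$$\operatorname{avg}_i\mathbb E\big\|\mathbb E[e_{\sigma_i}|Y_x,Z]\big\|^2\le v(d+n^{-1/4})+2\kappa n^{-1/12}/\eta .$$

Dropping the fresh pins lowers the left side. Subtracting $v(d)$ proves Eq. (A1).

### 2. Posteriors are nearly independent of any one vector

Let $p$ be any random point of $\Delta$, defined jointly with $(\sigma,Y)$. Round it to a nearest point $[p]\in\Delta$ whose coordinates are multiples of $1/n$. We construct a copy $(\sigma',Y')$ of the chain, independent of $[p]$, whose posteriors satisfy

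$$\operatorname{avg}_i\mathbb E\|m_i-m_i'\|^2=\mathrm{negl}. \tag{A2}$$

The construction uses the transportation method [22]. Describe a configuration by its labels, its edge counts and its pin counts. The distance between two configurations is the number of different labels plus the $\ell^1$ distance between the counts.

Let $f$ be $1$-Lipschitz for this distance. Given the labels, the counts are independent Poisson variables of total mean at most $B^{O(1)}n$. View them as limits of sums of Bernoulli variables and apply Bennett's martingale bound. Changing one label changes $\mathbb E[f|\sigma]$ by at most $1+\kappa d$, so the bounded differences inequality applies to the labels. Together these give

$$\log\mathbb E\,e^{x(f-\mathbb Ef)}\le B^{O(1)}nx^2,\qquad0\le x\le1 .$$

Take $x=n^{-1/2}$. By Jensen's inequality, every event $E$ satisfies

$$\mathbb E[f|E]-\mathbb Ef\le\sqrt n\,\Big[B^{O(1)}+\log\frac1{\Pr(E)}\Big].$$

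By Kantorovich duality, the conditional and unconditional laws of the configuration can be coupled at this mean distance. Use such a coupling for each value of $[p]$, whose entropy is at most $q\log(n+1)$. The resulting copy is independent of $[p]$, and its mean distance from the original is at most $B^{O(1)}\sqrt n\log n$.

The data $Y'$ can be described from $Y$ by listing the changes, so $H(Y'|Y)\le n^{2/3}$. Thus Eq. (A1) applies to $\tilde m_i=\mathbb E[e_{\sigma_i}|Y,Y']$. Since the two copies have the same law,

$$\mathbb E\|e_{\sigma_i}-m_i'\|^2\le\mathbb E\|e_{\sigma_i}-m_i\|^2+2\kappa\Pr(\sigma_i\ne\sigma_i').$$

Subtracting $\mathbb E\|e_{\sigma_i}-\tilde m_i\|^2$ from both sides gives

$$\mathbb E\|m_i'-\tilde m_i\|^2\le\mathbb E\|m_i-\tilde m_i\|^2+2\kappa\Pr(\sigma_i\ne\sigma_i'),$$

and Eq. (A2) follows.

### 3. The value of one more edge

Let $X\in\{1,\dots,q\}$ and $Z$ satisfy $I(\sigma;X,Z|Y)\le n^{2/3}$, and put $p=\mathbb E[e_X|Y,Z]$. For every position $y$,

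$$\frac1n\sum_{j\text{ at }y}\mathbb E\,\Lambda\big(\mathbb E[C_{X\sigma_j}|Y,Z]\big)=\mathbb E\,g_{T\mu_y}(p)+\mathrm{negl}. \tag{A3}$$

To see this, condition first on $X$ as well. By Eq. (A1), the argument of $\Lambda$ can be replaced by $\langle p,Tm_j\rangle$. By Eq. (A2), it can then be replaced by $\langle[p],Tm_j'\rangle$. Each replacement has a negligible mean error, and so does its effect on $\Lambda$, by Eq. (3). Finally, $m_j'$ has law $\mu_y$ and is independent of $[p]$, and we may undo the rounding.

Take $X=\sigma_i$ and no $Z$. The term $j=i$, if present, is negligible, and the other terms are equal by symmetry. This proves Lemma 3(a).

### 4. The value of one more node

Add a test node at position $z\le L$. Its label $X$ is independent of the chain and has an arbitrary law. Put $\nu^\circ=d\sum_yK_t(z-y)\,T\mu_y$. For $x\in[0,1]$, let $Z_x$ consist of three observations:

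- edges from the test node to each node $j$ at position $y$, with mean $x\,dK_t(z-y)C_{X\sigma_j}/n$;
- the Poisson observation of $X$ associated with the measure $(1-x)\nu^\circ$;
- pins of $X$ at rate $d\eta$.

Given $X$, only the edges depend on $\sigma$. Their entropy is at most $B^{O(1)}\log n$, so Eq. (A3) applies with both $Z=Z_x$ and $Z=(Z_x,X)$.

Write $I(X;Y,Z_x)=I(X,\sigma;Z_x|Y)-I(\sigma;Z_x|Y,X)$ and $p=\mathbb E[e_X|Y,Z_x]$. By Eq. (5), the derivative of $I(X;Y,Z_x)$ in $x$ is

$$\sum_y\frac{dK_t(z-y)}n\sum_{j\text{ at }y}\mathbb E\Big[\Lambda\big(\mathbb E[C_{X\sigma_j}|Y,Z_x,X]\big)-\Lambda\big(\mathbb E[C_{X\sigma_j}|Y,Z_x]\big)\Big]-\mathbb E\big[g_{\nu^\circ}(e_X)-g_{\nu^\circ}(p)\big].$$

By Eq. (A3), this is negligible, uniformly in the law of $X$.

At $x=0$, the channel from $X$ has posterior law $\Pi(\nu_z)$. Call its posterior law at $x=1$ $\mu^+$. Equation (6), with $U=X$, shows that $g_{\mu^+}-g_{\Pi(\nu_z)}$ is within a negligible distance of an affine function.

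When $x=1$ and $X\sim\pi$, the test node is exchangeable with the other nodes at position $z$. So $\mu^+$ is also the law of $\mathbb E[e_{\sigma_j}|Y,Z_1]$ for any such node $j$. By Eqs. (A1) and (3), $\|g_{\mu^+}-g_{\mu_z}\|_\infty$ is negligible. This proves Lemma 3(b). ∎

## APPENDIX B: CHANGING THE EDGE MODEL

Each entropy comparison below also holds in the presence of pins.

### 1. Bernoulli and Poisson edges

Let $d=n\rho/(1-\rho)\le D$, and let $n$ exceed a large multiple of $\kappa D$. A Bernoulli variable of mean $\rho C_{rs}$ and a Poisson variable of mean $dC_{rs}/n$ can be coupled at mean distance $O(\kappa^2D^2/n^2)$. Each graph can then be described from the other with entropy $O(\kappa^2D^2\log n)$. So the two values of $H(\sigma|G)/n$ differ negligibly. Moreover,

$$\mathrm{kl}(\rho C_{rs}\|\rho)=\frac dn\Lambda(C_{rs})+O\big((\kappa D)^{O(1)}/n^2\big).$$

By Eq. (2), $F_n-\widetilde F_n(d)$ is negligible.

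### 2. Positive entries

In the Poisson model, replace $C_{rs}$ by $(1-x)C_{rs}+x$. This preserves Eq. (1), and the new entries lie in $[x,\kappa]$. Since $\mathbb E|1-C_{\sigma_1\sigma_2}|\le2$, Eq. (4) bounds the derivative of $I(\sigma;G)/n$ in $x$ by $d\log(\kappa/x)$. Integrate over $[0,\gamma]$, and bound the change of $c_0$ by Eq. (3). The evidence $\widetilde F_n(d)$ changes by at most $\kappa^{O(1)}d\sqrt\gamma$.

### 3. Small contrast

This is the Lindeberg argument of Ref. [10]. Write $C_{rs}=1+\theta M_{rs}$, so that $|M_{rs}|\le\kappa$. For $\theta\le\theta'\le1/(2\kappa)$, define $C'_{rs}=1+\theta'M_{rs}$, and choose the density $\rho'\le\rho$ that gives the same $\lambda$. For $|y|\le\kappa$, in either model,

$$\mathrm{kl}\big(\rho(1+\theta y)\,\|\,\rho\big)=\frac{\lambda y^2}{2n}\big(1+O(\kappa\theta')\big).$$

Let $W$ be any data that are independent of the edge $ij$ given the labels. The information that this edge adds to $W$ is the mean of the left side at $y=M_{\sigma_i\sigma_j}$, minus its mean at $y=\mathbb E[M_{\sigma_i\sigma_j}|W]$. It is therefore the same in the two models, up to $O(\lambda\kappa^3\theta'/n)$.

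Replacing the edges one at a time changes $H(\sigma|G)/n$ by $O(\lambda\kappa^3\theta')$. By Eq. (2), the same bound holds for $F_n$.
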